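# One Group Is Enough: Identifying Altruism from Agents That Learn About Each Other

Claude

*Autonomous unpublished manuscript*

## Abstract

People who care about one another seldom know exactly what the other wants. They must infer it from behaviour that is already shaped by the other's attempts to please them. In the altruism model of multi-agent inverse reinforcement learning, a fixed group of fully informed agents never reveals how much of its behaviour is self-interest, and the known remedy is to regroup the agents. We show that this ambiguity disappears when agents have to learn about each other. Suppose that each acts on its Bayesian estimate of its partners' rewards, and that ordinary single-agent reward inference is well posed. Then a single group almost surely reveals every intrinsic reward and every altruism level. Nobody needs to experiment, because fluctuations of the beliefs supply the missing variation. For pairs we also determine the speed of learning. After $t$ episodes, the two posterior variances of altruism have product $1/t$ up to logarithmic factors, and both agents are learned at polynomial rates.

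## 1 Introduction

Multi-Agent Inverse Reinforcement Learning (MAIRL) infers what interacting agents want from what they do. Social preferences make this delicate. An agent may choose an outcome because it enjoys it, or because it believes that a partner does. An assistant that confuses the two will optimise for the wrong person.

Villin and Dimitrakakis [1] model each agent as maximising its intrinsic reward plus an altruism level times the mean intrinsic reward of its partners. One group does not separate these components, so they propose observing agents in several groups. Their agents know each other's intrinsic rewards. They flag this assumption as important and leave learning agents open.

The assumption hides a circularity. Agents can only discover each other's rewards through behaviour, and behaviour that is ambiguous to an observer seems equally ambiguous to them. Moreover, many groups, such as a couple or a user and a personal assistant, are never reshuffled. One would expect such groups to settle into a misunderstanding, in which each member takes the others' sacrifices for their preferences.

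A continuum of such self-confirming misunderstandings does exist. We prove that Bayesian agents almost surely avoid all of them. Removing the agents' knowledge of each other therefore makes their altruism identifiable.

**Contributions.**

1. We formulate MAIRL with altruists who infer each other's intrinsic rewards (Section 4).
2. We prove that one fixed group identifies all intrinsic rewards and altruism levels, for any group size and any independent priors with densities and finite means (Section 5). The mutual knowledge assumed in [1] emerges in the limit.
3. For pairs, we prove a sharp law for the product of the two uncertainties, and a polynomial rate for each agent (Section 6). Up to logarithms, one agent is learned at least as fast as $t^{-1/4}$ and the other no faster.

## 2 Related Work

*IRL and MAIRL* recover rewards only up to potential shaping [2], unless the environment varies [3, 4] or the rewards are restricted [4, 5]. In games, the variation can come from regrouping [1], from rivals' policies [6], or from a leader who experiments [7, 8]. Our results use no external variation. That learners can be more informative than experts was observed by Jacq et al. [9] and Guo et al. [10]. Their demonstrators learn a task, whereas ours learn about each other.

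*Incomplete learning* is a classical outcome of acting on one's current estimate. In a controlled regression, the regressor may settle so quickly that the slope is never learned [11, 12, 13, 14]. Social learning can likewise be confounded [15] or anomalously slow [16]. Our agents face coupled regressions, in which each agent's regressor is the estimate of the others. We show that this coupling prevents incomplete learning. The trade-off between error and information behind our lower bounds is familiar from dynamic pricing [17].

Our proofs adapt three classical ideas: Bayesian consistency under weak excitation [18], the impossibility of estimating too quickly for almost every parameter [19], and Jeulin's divergence argument [20].

*Altruism* with privately known types goes back at least to Levine [21]. Bergemann, Morris and Takahashi [22] characterise which interdependent preferences a designer can distinguish by choosing a mechanism. Here the game is fixed and there is no designer.

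## 3 Preliminaries

**Markov games.** We fix a finite game $(\mathcal S,\mathcal A^n,\mathcal T,\gamma,\omega_0)$ with $n\ge2$ players, discount $\gamma\in(0,1)$ and an initial distribution $\omega_0$ of full support. Given a joint policy $\pi$, agent $i$ faces an MDP with transitions $\mathcal T^{\pi_{-i}}_a$.

**Rewards and soft responses.** A vector $u\in\mathbb R^d$ represents the reward $u\cdot\phi(s,\mathbf a)$, for known features $\phi$. Throughout, $d\ge2$. The *soft response* $\sigma_i(u;\pi)$ is the entropy-regularised optimal policy for this reward in agent $i$'s MDP, at a known inverse temperature $\beta>0$. A Quantal Response Equilibrium (QRE) for $(u_1,\dots,u_n)$ satisfies $\pi_i=\sigma_i(u_i;\pi)$ for all $i$. QREs exist but need not be unique.

**Legibility.** To isolate the ambiguity caused by altruism, we set aside that of ordinary IRL. Call $\pi$ *legible* if, for every $i$, the identity
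$$\mathbb E_{\mathbf a_{-i}\sim\pi_{-i}}[u\cdot\phi(s,a,\mathbf a_{-i})]=V(s)-\gamma\,\mathcal T^{\pi_{-i}}_aV(s)\qquad\text{for all }s,a$$
can hold for some $V$ only when $u=0$. This is typical when rewards are attached to outcomes.

**Proposition 1.** *Let $|\mathcal S|\ge3$ and $|\mathcal A|\ge n+2$. Let the coordinates of $\phi$ form a basis of the functions on $\mathcal S$ modulo constants. For almost every $\mathcal T$, every QRE of every $(u_1,\dots,u_n)$ is legible.*

All proofs are in Appendix A.

## 4 Problem Formulation

One group plays episodes $t=0,1,\dots$ of a fixed finite length. States and actions are public, but rewards are not. Let $\mathcal F_t$ be the history before episode $t$.

### 4.1 Altruists That Learn

Agent $i$ privately knows its type $\theta_i=(r_i,\lambda_i)\in\mathbb R^d\times[\lambda_{\min},\lambda_{\max}]$. As in [1], its effective reward is
$$r_i+\lambda_i\bar r_{-i},\qquad \bar r_{-i}=\frac1{n-1}\sum_{k\ne i}r_k .$$
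Types are independent, with commonly known priors that have Lebesgue densities and finite means. A prior is *standard* if $r_i$ is a nondegenerate Gaussian and $\lambda_i$ is independent and uniform. Write
$$b_{i,t}=\mathbb E[r_i\mid\mathcal F_t],\quad \hat\lambda_{i,t}=\mathbb E[\lambda_i\mid\mathcal F_t],\quad v_{i,t}=\operatorname{Var}(\lambda_i\mid\mathcal F_t),\quad x_{i,t}=\mathbb E[\bar r_{-i}\mid\mathcal F_t].$$

**Assumption 4.1 (Learning altruists).** *In episode $t$, agent $i$ plays $\sigma_i(u_{i,t};\hat\pi_t)$, where*
$$u_{i,t}=r_i+\lambda_ix_{i,t}.$$
*The forecast $\hat\pi_t$ is an $\mathcal F_t$-measurable joint policy. Almost surely, every limit point of the forecasts is legible.*

The natural choice is the *equilibrium forecast*: any QRE for the estimated rewards $b_{i,t}+\hat\lambda_{i,t}x_{i,t}$. Posterior means converge, so the limit points of these forecasts are QREs. They are therefore legible in the games of Proposition 1.

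The model has three features worth noting.

1. Given the history, each agent's policy depends only on its own type. The posterior is thus a product $\bigotimes_i\mu_{i,t}$, and agent $i$'s belief about its partners is the public one.
2. Agents plan within episodes and update between them. They neither experiment nor try to manipulate beliefs.
3. An observer who knows the priors and the forecasting rule has the same posterior.

### 4.2 Objective

We ask whether the posterior converges to the true types, and how quickly. Convergence also permits the synthesis considered in [1]: for any target altruism level $\lambda$, the reward $b_{i,t}+\lambda x_{i,t}$ then converges to $r_i+\lambda\bar r_{-i}$.

## 5 Identifying Altruism from a Single Group

### 5.1 Fixed Beliefs

We first record what happens when beliefs do not move.

**Proposition 2.** *Fix types $(r,\lambda)$. For almost every $\lambda'\in\mathbb R^n$:*

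1. *Some $r'$ makes fully informed agents of types $(r',\lambda')$ have exactly the same effective rewards as those of types $(r,\lambda)$.*
2. *Some $r''$ makes the belief $(r'',\lambda')$ self-confirming: $r_i+\lambda_i\bar r''_{-i}=r''_i+\lambda'_i\bar r''_{-i}$ for all $i$.*

Almost any altruism profile therefore explains a fully informed group. Almost any profile can also be believed by the group without being contradicted.

### 5.2 Learned Beliefs

**Theorem 1.** *Under Assumption 4.1, almost surely*
$$b_{i,t}\to r_i\quad\text{and}\quad\hat\lambda_{i,t}\to\lambda_i\qquad\text{for every agent }i,$$
*and the posterior converges weakly to the point mass at the true types. With equilibrium forecasts, every limit point of play is a QRE of the fully informed game.*

**Intuition.** Agent $i$'s behaviour is a noisy reading of $r_i+\lambda_ix_{i,t}$. The information about $\lambda_i$ is measured by the variation
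$$J_{i,t}=1+\min_{c\in\mathbb R^d}\sum_{s<t}|x_{i,s}-c|^2 .$$
If $J_{i,t}$ stayed bounded, agent $i$'s belief would approach its limit with square-summable errors. That limit may be wrong, but only along a few directions, one for each partner whose altruism is also unresolved. In the remaining directions, the group would be estimating rewards faster than $t$ noisy episodes allow.

## 6 The Speed of Mutual Inference

Theorem 1 leaves open the possibility that learning is logarithmically slow. We settle the speed for pairs. We assume here that the forecasts converge, as equilibrium forecasts do whenever the fully informed game has a unique QRE.

**Theorem 2.** *Let $n=2$, let the priors be standard, and let Assumption 4.1 hold with almost surely convergent forecasts. Almost surely, there is a finite $C$ such that*
$$\frac1{C\,t\log^7t}\;\le\;v_{1,t}\,v_{2,t}\;\le\;\frac{C\log^7t}{t}\qquad\text{for all }t\ge2 .$$

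In a regular parametric problem this product would be of order $t^{-2}$. Here the two uncertainties trade off, because an agent reveals its altruism only while it is revising its view of its partner.

**Intuition.** If each belief keeps moving on the scale of its own uncertainty, then $\dot J_1\approx1/J_2$ and $\dot J_2\approx1/J_1$, so $J_1J_2$ grows linearly. The difficulty is that both beliefs might freeze together. Near such a state, their scaled displacements resemble
$$dy_1=y_2\,dB_1,\qquad dy_2=y_1\,dB_2,$$
with independent Brownian motions. The one-learner analogue $dy=y\,dB$ is attracted to zero. For two learners, $\log(y_1^4+y_1^2y_2^2+y_2^4)$ has strictly positive drift, so the frozen state repels. We transfer this calculation to the exact posteriors.

The product law alone would allow one agent to be learned very slowly. This does not happen.

**Theorem 3.** *Under the hypotheses of Theorem 2, for every $p>0$ there is $a>0$ such that*
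$$\liminf_{t\to\infty}\ \mathbb P\Big(\max_i\big(|\hat\lambda_{i,t}-\lambda_i|+|b_{i,t}-r_i|\big)\le t^{-a}\Big)\ge1-p .$$

Larger groups do not escape the $t^{-1/4}$ barrier.

**Proposition 3.** *For any $n$, with standard priors and under Assumption 4.1, almost surely $\limsup_t\sqrt{t\log t}\,\max_iv_{i,t}>0$.*

## 7 Conclusion

The impossibility of separating altruism from self-interest within one group depends on the agents' beliefs being fixed. When agents must learn about each other, their changing beliefs play the role of new partners, and everything is revealed. The price is a slower rate.

Our analysis assumes common priors and agents who do not manipulate beliefs. Legibility excludes fully tabular state-action rewards, where shaping is a separate ambiguity. Relaxing these assumptions, and finding sharp rates for $n\ge3$, remain open.

## A Omitted proofs

### A.1 Legibility and fixed beliefs

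**Proof of Proposition 1.** Fix an action $a^0$, and put $\nabla_k^\pi V=\big((\mathcal T^{\pi_{-k}}_a-\mathcal T^{\pi_{-k}}_{a^0})V(s)\big)_{s,\,a\ne a^0}$. This vector has $p=|\mathcal S|(|\mathcal A|-1)$ entries. At a QRE, the log-odds of $\pi_k$ equal $\beta\gamma\nabla^\pi_kV_k$, where $V_k$ is agent $k$'s value. If legibility fails for $i$, then $\nabla^\pi_iV=0$ for a nonconstant $V$.

Work modulo constants. Let $K$ contain each $k\ne i$ with $V_k\ne0$, and contain $i$ if $V_i$ and $V$ are linearly independent. Agents outside $K$ play uniformly.

The log-odds equations for $k\in K$, together with $\nabla_i^\pi V=0$, are $(|K|+1)p$ affine equations in $\mathcal T$. They are independent, because under a perturbation $\sum_k\delta_k(s'\mid s,a_k)$ of $\mathcal T$, only $\delta_k$ affects $\nabla_k^\pi$. The unknowns $(\pi_k,V_k)_{k\in K}$ and $V$ have dimension at most $|K|p+(n+1)(|\mathcal S|-1)<(|K|+1)p$.

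For each $(i,K)$, the solutions thus form a manifold of lower dimension than the space of kernels. Its projection to that space is null. ∎

**Proof of Proposition 2.** Define $M(\lambda)r=(r_i+\lambda_i\bar r_{-i})_i$. Its determinant is a polynomial in $\lambda$ that equals $1$ at $\lambda=0$. For almost every $\lambda'$, take $r'=M(\lambda')^{-1}M(\lambda)r$ and $r''=M(\lambda'-\lambda)^{-1}r$. ∎

### A.2 The posterior of one agent

In this subsection the priors are standard, but $x_{i,t}$ and $\hat\pi_t$ may be **any** $\mathcal F_t$-measurable sequences. Let $\Omega_0$ be the event that all $x_{i,t}$ converge and all limit points of the forecasts are legible.

Estimates written with $O$, $o$ or $\lesssim$ hold almost surely on $\Omega_0$, for large $t$, uniformly in the outcome of episode $t$. Their constants may depend on the sample path. We write $\Delta$ for the increment from $t$ to $t+1$. The expectation over episode $t$ given $\mathcal F_t$ is $\bar{\mathbb E}$, and given also the types it is $\mathbb E_\theta$. An unindexed maximum ranges over the finitely many possible episodes.

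Fix an agent and drop its index. Let $\ell_t(u)$ be minus the log-likelihood of its actions in episode $t$ under $\sigma(u;\hat\pi_t)$.

**Lemma 1 (Regularity).** *The first three derivatives of $\ell_t$ are bounded by a deterministic constant. Replacing $u_t$ by $u$ changes the law of episode $t$ by a squared Hellinger distance $\gtrsim\min(1,|u-u_t|^2)$.*

*Proof.* Differentiating the soft Bellman equation shows that $\nabla_u\log\sigma$ is $\beta$ times the advantage function of $\phi$ under $\sigma$. This is a rational function of $(\sigma,\hat\pi_t)$ with no poles on the compact set of policies. Since $\nabla\sigma=\sigma\nabla\log\sigma$, the same holds for higher derivatives.

Next, $\beta^{-1}\log\sigma(u;\pi)$ equals the reward in the induced MDP up to a shaping term. Shaping terms form a subspace of dimension $|\mathcal S|$ that depends continuously on $\pi$. Projecting orthogonally to it, legibility gives
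$$\|\log\sigma(u;\pi)-\log\sigma(u';\pi)\|\gtrsim|u-u'|,$$
uniformly near the compact set of limit forecasts. As $u_t$ is bounded, $\sigma(u_t)$ is bounded away from zero. Hence $\|\sigma(u)-\sigma(u_t)\|\gtrsim\min(1,|u-u_t|)$. The first state and action of the episode now give the Hellinger bound. ∎

Consequently the score $\xi_t=-\nabla\ell_t(u_t)$ is bounded, and $I_t=\mathbb E_\theta[\xi_t\xi_t^\top]\gtrsim\mathrm{Id}$. Every possible episode has probability $\gtrsim1$ given the types.

**Lemma 2 (Spread).** *Let $e=(e_r,e_\lambda)$ satisfy $|e_r|^2+\sum_{s<t}|e_r+e_\lambda x_s|^2\le1$. If the sets $B+ke/N$, for integers $|k|\le N$, are disjoint and lie in the support of the prior, then $\mu_t(B)\le C/N$ for a deterministic $C$.*

*Proof.* The logarithm of the posterior density $f$ has bounded second derivative along $e$. By the AM–GM inequality, $f(\theta'+ke/N)+f(\theta'-ke/N)\ge f(\theta')/C$ for $\theta'\in B$. Integrate over $B$ and sum over $k=1,\dots,N$. ∎

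Let $\bar x_t$ be the mean of $x_0,\dots,x_{t-1}$. The sequence $J_t$ is nondecreasing, and $J_t=o(t)$. For a candidate type $\theta+\delta$, define
$$Q_t(\delta)=\delta_\lambda^2+\sum_{s<t}|\delta_r+\delta_\lambda x_s|^2=t\,|\delta_r+\delta_\lambda\bar x_t|^2+J_t\delta_\lambda^2 .$$

**Lemma 3 (Concentration).** *For a path-dependent $C$, we have $\int_{Q_t>C\log t}(1+|\delta|)^4\,d\mu_t\lesssim t^{-10}$. Moreover,*
$$\frac1{J_t}\lesssim v_t\lesssim\frac{\log t}{J_t},\qquad |b_t-r|^2+|\hat\lambda_t-\lambda|^2\lesssim\frac{\log t}{J_t},\qquad |b_t-r+(\hat\lambda_t-\lambda)\bar x_t|^2\lesssim\frac{\log t}t. \tag{1}$$

*Proof.* Condition on the types. Let $\Lambda_t(\delta)$ be the likelihood ratio of $\theta+\delta$ to $\theta$, and let $S_t(\delta)$ be the sum of the corresponding squared Hellinger distances. Then $\sqrt{\Lambda_t}\,e^{S_t}$ is a supermartingale.

Apply Markov's inequality on a $1/t$-net of $\{|\delta|\le t\}$, followed by Borel–Cantelli. Eventually $\Lambda_t\le t^{O(1)}e^{-2S_t}$ on the net. Since $\delta_\lambda$ and $x_s$ are bounded, Lemma 1 gives $S_t\ge c\min(t,Q_t)-O(1)$. The function $\log\Lambda_t$ is $O(t)$-Lipschitz, so
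$$\Lambda_t(\delta)\le t^{O(1)}e^{-c'\min(t,Q_t(\delta))}\qquad\text{for }|\delta|\le t.$$
For $|\delta|>t$, we have $\Lambda_t\le e^{O(t)}$ against a Gaussian prior tail. The Lipschitz bound also makes the normalising integral $\gtrsim t^{-d-1}$. This proves the first claim and the upper bounds in (1).

For the lower bound, $\lambda$ is almost surely interior. By martingale convergence, there is $c>0$ such that $\mu_t$ eventually gives mass at least $3/4$ to altruism levels farther than $c$ from the endpoints. Let $B$ be the part of this set within $2\sqrt{v_t}$ of $\hat\lambda_t$, so that $\mu_t(B)\ge1/2$. After decreasing $c$, the direction
$$e=c\,(-\bar x_t,1)/\sqrt{J_t} \tag{2}$$
is admissible in Lemma 2. For a large fixed $N$ the translates cannot be disjoint, so $4\sqrt{v_t}\ge c/(N\sqrt{J_t})$. ∎

We now choose coordinates that nearly decouple the posterior. Put
$$W_s=\nabla^2\ell_s(u_s),\qquad H_t=\sum_{s<t}W_s,\qquad h_t=H_t^{-1}\sum_{s<t}W_sx_s,\qquad D_t=x_t-h_t,$$
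with $h_t=0$ if $H_t$ is singular. Since $\mathbb E_\theta W_s=I_s$, the martingale strong law gives $H_t\asymp t\,\mathrm{Id}$. Direct computation and Cauchy–Schwarz give
$$\Delta h_t=H_{t+1}^{-1}W_tD_t=O(|D_t|/t),\qquad |h_t-\bar x_t|^2\lesssim J_t/t. \tag{3}$$
Thus $h_t\to x_\infty$ and $D_t\to0$. Since $\Delta J_t=\frac t{t+1}|x_t-\bar x_t|^2$, we also have $|D_t|^2/J_t\lesssim\Delta\log J_t+1/t$. Therefore
$$\varepsilon_t:=\sqrt{\frac{\log t}t}+\sum_i|D_{i,t}|\min\Big(1,\sqrt{\frac{\log t}{J_{i,t}}}\Big)\quad\text{satisfies}\quad\varepsilon_t\to0,\quad\sum_{t<T}\varepsilon_t^2\lesssim\log^2T. \tag{4}$$

**Lemma 4 (One update).** *Omitting time indices,*
$$\Delta\hat\lambda=v\,D\cdot\xi+o(v|D|)+O(\sqrt v\,\log t/t), \tag{5}$$
$$\Delta b=-x_\infty\,v\,(D\cdot\xi)+o(v|D|)+O(\log t/t), \tag{6}$$
$$|\Delta\log v|\lesssim\varepsilon,\qquad|\mathbb E_\theta\Delta\log v|\lesssim\varepsilon^2,\qquad|\mathbb E_\theta\Delta b|\lesssim\varepsilon\max|\Delta b|. \tag{7}$$
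*If $x_\infty\ne0$, then $\max|\Delta b|\gtrsim1/t$.*

*Proof.* Use the coordinates $l=\delta_\lambda$ and $z=\delta_r+lh_t$. Write $\langle\cdot\rangle$ for integration against $\mu_t$, and $l^\circ,z^\circ$ for the centred coordinates. By (3), $|z|^2\lesssim Q_t/t$. So $|z|^2\lesssim\log t/t$ outside the negligible set of Lemma 3.

*Covariances.* Since $\sum_sW_s(x_s-h_t)=0$, Taylor's theorem gives, for the posterior density $f$,
$$-\nabla_z\log f=\sum_{s<t}\nabla\ell_s(u_s)+Hz+\psi,\qquad|\psi|\lesssim Q_t+1+|\delta|.$$
Lemma 3 gives $\langle|\psi|^2\rangle\lesssim\log^2t$. Integrating by parts in $z$ against $l^\circ$ and $z^\circ$ yields
$$H\langle z^\circ l^\circ\rangle=-\langle\psi l^\circ\rangle,\qquad H\langle z^\circ z^{\circ\top}\rangle=\mathrm{Id}-\langle\psi z^{\circ\top}\rangle.$$
Hence $\langle z^\circ l^\circ\rangle=O(\sqrt v\log t/t)$ and $\langle z^\circ z^{\circ\top}\rangle=H^{-1}+o(1/t)$.

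*Means.* A candidate's reward in episode $t$ differs from its posterior mean by $w=z^\circ+l^\circ D$. Normalised to equal $1$ at $w=0$, the new likelihood is
$$L=1+\xi'\cdot w+O(|w|^2),\qquad \xi'=\xi+o(1).$$
Bayes' rule changes the mean of a function $g$ by $\langle g^\circ L\rangle/\langle L\rangle$, and $\langle L\rangle=1+o(1)$. Because $l$ is bounded,
$$\langle|l^\circ||w|^2\rangle\lesssim\sqrt v\log t/t+v|D|^2 .$$
Taking $g=l$ proves (5). Taking $g=z$, with $h_t$ held fixed, gives
$$\Delta b+h\,\Delta\hat\lambda=H^{-1}\xi+o(1/t)+O\Big(\sqrt v\,|D|\frac{\log t}t+v|D|^2\sqrt{\frac{\log t}t}\Big). \tag{8}$$
Together with (5), this proves (6).

*Lower bound.* If $v|D|>\log^2t/t$, use (6) and $I_t\gtrsim\mathrm{Id}$. Otherwise all error terms in (8) are $o(1/t)$. Since $d\ge2$, there is a unit vector $\nu\perp h$. Then $\nu\cdot\Delta b=\nu^\top H^{-1}\xi+o(1/t)$, whose second moment is $\gtrsim t^{-2}$.

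*Drifts.* Outside the negligible set, $|w|\lesssim\varepsilon$. Also $v\gtrsim1/t$. Hence $|\Delta\hat\lambda|\lesssim\sqrt v\,\varepsilon$, and the identity
$$v_{t+1}=\langle(l^\circ)^2L\rangle/\langle L\rangle-(\Delta\hat\lambda)^2$$
gives $|\Delta v|\lesssim v\varepsilon$. We have $\bar{\mathbb E}\Delta b=0$ and $\bar{\mathbb E}\Delta v=-\bar{\mathbb E}(\Delta\hat\lambda)^2=O(v\varepsilon^2)$. By Lemmas 1 and 3, the laws defining $\bar{\mathbb E}$ and $\mathbb E_\theta$ differ by $O(\varepsilon)$ in total variation. This proves (7). ∎

The upper bounds in (1) say nothing when $J_t\le\log t$. The next lemma covers that case.

**Lemma 5 (Variation gives precision).** *There are random variables $\chi_k\ge1$, $k\ge0$, with $\mathbb E\chi_k\le10$ and the following property. Almost surely on $\Omega_0\cap\{J_t\to\infty\}$, there is $c\in(0,1)$ such that, for large $t$,*
$$(\hat\lambda_t-\lambda)^2\le2^{-k}\chi_k\qquad\text{whenever }2^k\le cJ_t.$$
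*In particular, $\hat\lambda_t\to\lambda$ almost surely on this event.*

*Proof.* Define a clock by $\mathcal C_0=0$ and $\Delta\mathcal C_t=\bar{\mathbb E}(\Delta\hat\lambda_t)^2/v_t^2$. Then $\bar{\mathbb E}v_{t+1}=v_t-v_t^2\Delta\mathcal C_t$, so $1/\bar{\mathbb E}v_{t+1}\ge1/v_t+\Delta\mathcal C_t$. By concavity in $v_t$, the process
$$\big(1/v_t+(2^k-\mathcal C_t)^+\big)^{-1}$$
is a supermartingale. Let $\tau_k$ be the first time that $\mathcal C_t\ge2^k$. Optional stopping gives $\mathbb E[v_{\tau_k};\tau_k<\infty]\le2^{-k}$. By Doob's inequality,
$$\chi_k=1+2^k\,\mathbf 1_{\tau_k<\infty}\sup_{t\ge\tau_k}(\hat\lambda_t-\lambda)^2$$
has mean at most $10$. In particular, $2^{-k}\chi_k\to0$ almost surely.

It remains to show that $\mathcal C_t\gtrsim J_t$. By (5) and (1),
$$|D_s|^2\lesssim\Delta\mathcal C_s+J_s\log^2s/s^2.$$
Since $J_t\to\infty$, the last terms sum to $o(J_t)$. Finally, (3) and Copson's inequality $\sum_s(\sum_{s'\ge s}a_{s'}/s')^2\le4\sum_sa_s^2$ give
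$$J_t\le1+\sum_{s<t}|x_s-h_t|^2\lesssim1+\sum_{s<t}|D_s|^2\lesssim\mathcal C_t+o(J_t).\qquad∎$$

**Lemma 6 (No superefficiency).** *Let $A_t$ be $\mathcal F_t$-measurable proper affine subspaces of $\mathbb R^{nd}$, and let $\mathbf r=(r_1,\dots,r_n)$. Almost surely, $\sum_t\operatorname{dist}(\mathbf r,A_t)^2=\infty$.*

*Proof.* Choose a unit normal $\nu$ to $A_t$ and an agent with $|\nu_i|\ge n^{-1/2}$. Condition on the other types, and apply Lemma 2 with $e=(\nu_i/|\nu_i|,0)/\sqrt{t+1}$. For a deterministic $C'$ and all $\epsilon>0$,
$$\mathbb P\big(\operatorname{dist}(\mathbf r,A_t)\le\epsilon/\sqrt{t+1}\big)\le C'\epsilon.$$
Suppose the series is bounded by a constant on an event $E$ of probability $p>0$. With $\epsilon=p/(2C')$, we get $\mathbb E[\mathbf 1_E\operatorname{dist}(\mathbf r,A_t)^2]\ge p\epsilon^2/(2t+2)$. Summing over $t$ gives a contradiction. ∎

### A.3 Complete learning

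**Proof of Theorem 1.** Posterior means converge, so $\Omega_0$ has probability one. Let $\mathcal U$ be the set of agents for which $J_{i,t}$ is bounded. It is $\mathcal F_\infty$-measurable.

Keep the agents' decision rules fixed, but draw their types from standard priors. The true law is absolutely continuous with respect to this reference law, to which Section A.2 applies. Under the true law, therefore:

- Lemma 6 holds.
- By (1), each $r_k+\lambda_kx_{k,\infty}$ is almost surely a function of the infinite history.
- By Lemma 5, the same is true of $\lambda_k$ on $\{k\notin\mathcal U\}$.

Taking conditional expectations given $\mathcal F_\infty$ under the true law yields
$$r_k=b_{k,\infty}+c_kx_{k,\infty},\qquad c_k=\hat\lambda_{k,\infty}-\lambda_k,\qquad c_k=0\ \text{ for }k\notin\mathcal U. \tag{9}$$

Fix a nonempty set $U$ of agents. Let $A_t$ be the set of $\mathbf r'\in\mathbb R^{nd}$ for which some $c'\in\mathbb R^U$ satisfies
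$$\bar r'_{-i}=x_{i,t}+\frac1{n-1}\sum_{k\in U\setminus\{i\}}c'_kx_{k,t}\qquad\text{for all }i\in U.$$
The map $\mathbf r'\mapsto(\bar r'_{-i})_{i\in U}$ is onto. Hence $A_t$ is an affine subspace of codimension at least $(d-1)|U|\ge1$.

On $\{\mathcal U=U\}$, averaging (9) over $k\ne i$ shows that
$$\operatorname{dist}(\mathbf r,A_t)\lesssim\sum_{k\in U}|x_{k,t}-x_{k,\infty}|.$$
For $k\in U$, Fatou's lemma gives $\sum_t|x_{k,t}-x_{k,\infty}|^2\le\sup_tJ_{k,t}<\infty$. By Lemma 6, the event $\{\mathcal U=U\}$ is null.

Thus $\mathcal U$ is empty, and (9) gives both limits. The types are then $\mathcal F_\infty$-measurable, so the posterior converges to their point mass. The claim about play follows from continuity of soft responses. ∎

### A.4 Rates

With standard priors, (1) gives
$$J_{i,t}\le1+\sum_{s<t}|x_{i,s}-\bar r_{-i}|^2\lesssim1+\sum_{2\le s<t}\frac{\log s}{\min_{k\ne i}J_{k,s}}. \tag{10}$$

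**Proof of Proposition 3.** If the limit superior is zero, (1) gives $J_{k,t}/\sqrt{t\log t}\to\infty$ for all $k$. Then (10) gives $J_{i,t}=o(\sqrt{t\log t})$, a contradiction. ∎

**Proof of Theorem 2.** Write $q_t=v_{1,t}v_{2,t}$. The main task is to prove
$$\sum_{t<T}q_t\lesssim\log^5T. \tag{11}$$
Condition on the types, and let $j$ denote the partner of $i$. By Theorem 1, $q_t\to0$ and $x_{j,t}=b_{i,t}\to r_i\ne0$.

**Step 1: Scaled displacements.** Rewards and forecasts converge, so the matrices $I_{i,t}$ converge to positive definite limits, which may be random. Fix positive definite $I_1,I_2$ from a countable dense set. Work on the event that eventually
$$\|I_i^{-1/2}I_{i,t}I_i^{-1/2}-\mathrm{Id}\|\le\delta_0\qquad\text{for both }i,$$
where $\delta_0$ is a small deterministic constant. These events cover almost every path.

Write $I_i^{1/2}r_i=\kappa_ie_i$ with $\kappa_i>0$ and $|e_i|=1$. Define
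$$y_i=\sqrt{v_i/\kappa_i}\;I_i^{1/2}D_i,\qquad\eta_i=\sqrt{v_i/\kappa_i}\;I_i^{1/2}\Delta b_j,\qquad\zeta_i=I_i^{-1/2}\xi_i,$$
$$R=\Big(\frac1{v_1}+\frac1{v_2}\Big)\frac{\log^3t}{t^2},\qquad Y=|y|^2+R,\qquad\rho^2=\frac{\max|\eta|^2}Y.$$
The agents choose actions independently at each step, so $\zeta_1$ and $\zeta_2$ are uncorrelated under $\mathbb E_\theta$. Since $v_i\log^2t/t^2\le qR/\log t$, equation (6) becomes
$$\eta_i=-\sqrt{\kappa_1\kappa_2q}\;(y_j\cdot\zeta_j)\,e_i+o\big(\sqrt{qY}\big). \tag{12}$$
In particular, $\rho^2\lesssim q\to0$.

**Step 2: A Lyapunov function.** Put $U_i=|y_i|^2+R$ and
$$G=g(U_1,U_2)=\log(U_1^2+U_1U_2+U_2^2).$$
By (3), one episode replaces $y_i$ by $e^{a_i/2}(y_i+\eta_i+O(|y_i|/t))$ and $R$ by $e^{a_0}R$. Here $a_i=\Delta\log v_i$ and $a_0=\Delta\log R$. By (7), the vector $a=(a_0,a_1,a_2)$ and $\eta$ satisfy
$$|a|\lesssim\varepsilon,\qquad |\mathbb E_\theta a|\lesssim\varepsilon^2,\qquad|\mathbb E_\theta\eta|\lesssim\varepsilon\rho\sqrt Y.$$
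By homogeneity, the updated $G$ has uniformly bounded derivatives up to order three in $(\eta/\sqrt Y,a)$ near zero. Taylor's theorem gives
$$|\Delta G|\lesssim\rho+\varepsilon,\qquad\mathbb E_\theta\Delta G=\tfrac12\mathbb E_\theta[\eta^\top\nabla_y^2G\,\eta]+O(\rho\varepsilon+\varepsilon^2+\rho^3). \tag{13}$$

**Step 3: Positive drift.** We claim that
$$\mathbb E_\theta[\eta^\top\nabla_y^2G\,\eta]\gtrsim\rho^2\gtrsim q/\log^3t. \tag{14}$$

At $y=0$, the Hessian is $(2/R)\mathrm{Id}$. By homogeneity, there is a deterministic $c_0>0$ such that it is at least $\mathrm{Id}/R$ whenever $|y|^2\le c_0R$. In this region the first inequality holds because every possible episode has probability $\gtrsim1$. The last claim of Lemma 4 gives the second:
$$\rho^2\gtrsim\frac{v_1+v_2}{t^2R}=\frac q{\log^3t}.$$

Now suppose that $|y|^2>c_0R$. Write $|y_i|^2=\alpha_iU_i$ and $(y_i\cdot e_i)^2=c_i|y_i|^2$, with $\alpha_i,c_i\in[0,1]$. Subscripts on $g$ denote partial derivatives. By (12), the left side of (14) equals $\kappa_1\kappa_2q\,(\Gamma+O(\delta_0)+o(1))$, where the $O$ constant is deterministic and
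$$\begin{aligned}\Gamma&=|y_2|^2\big(2g_1+4c_1|y_1|^2g_{11}\big)+|y_1|^2\big(2g_2+4c_2|y_2|^2g_{22}\big)\\&=\alpha_1\alpha_2\Gamma_0+2\alpha_2(1-\alpha_1)U_2g_1+2\alpha_1(1-\alpha_2)U_1g_2,\\ \Gamma_0&=2U_2g_1+2U_1g_2+4U_1U_2(c_1g_{11}+c_2g_{22}).\end{aligned}$$

Set $S=U_1^2+U_2^2$ and $P=U_1U_2\le S/2$. Differentiation gives
$$(S+P)^2\Gamma_0=2(S+P)(S+4P)+4P\big[c_1(U_2^2-2U_1^2-2P)+c_2(U_1^2-2U_2^2-2P)\big].$$
This is affine in $(c_1,c_2)$, so it suffices to check the four corners of the unit square. At $(0,0)$, $(1,0)$ and $(0,1)$, it is at least $2S(S+P)\ge\frac43(S+P)^2$. At $(1,1)$, it equals
$$2(S+4P)(S-P)=\tfrac43(S+P)^2+\tfrac23(S+7P)(S-2P).$$
Hence $\Gamma_0\ge4/3$.

By symmetry, assume $U_1\ge U_2$. Then $U_1g_2\ge1$ and $\alpha_1\ge c_0/(2+c_0)$, so
$$\Gamma\ge\frac43\alpha_1\ge\frac{4c_0}{3(2+c_0)}.$$
For small $\delta_0$, the left side of (14) is therefore $\gtrsim q$. It is also $\lesssim\rho^2\lesssim q$. This proves (14).

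**Step 4: Summation.** Equations (13) and (14) give $\mathbb E_\theta\Delta G\ge c\rho^2-C\varepsilon^2$ for large $t$. By the martingale strong law, the martingale part of $G_T$ is $O(1)+o\big(\sum_{t<T}(\rho_t^2+\varepsilon_t^2)\big)$. Since $y$ and $R$ are bounded, $G_T$ is bounded above. Thus (4) gives $\sum_{t<T}\rho_t^2\lesssim\log^2T$, and (14) proves (11).

By (1) and (11), $\sum_{s<t}(J_{1,s}J_{2,s})^{-1}\lesssim\log^5t$. Monotonicity then gives
$$J_{1,t}J_{2,t}\gtrsim t/\log^5t. \tag{15}$$
Conversely, (10) and monotonicity give
$$J_{1,t}J_{2,t}\lesssim\log^2t\sum_{s,s'<t}\frac1{J_{2,s}J_{1,s'}}\le2t\log^2t\sum_{s<t}\frac1{J_{1,s}J_{2,s}}\lesssim t\log^7t.$$
Both bounds of the theorem now follow from (1). ∎

**Proof of Theorem 3.** Put $K_m=J_{1,2^m}$ and $\tilde x_m=\bar x_{1,2^m}$. By (1), monotonicity and symmetry, it suffices to prove
$$\lim_{a\downarrow0}\ \limsup_{M\to\infty}\ \mathbb P(K_M\le2^{aM})=0.$$
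We show that slow growth of $K$ would make $\tilde x_m$ too good an estimate of $r_2$. Define
$$Z_m=J_{2,2^m}\,|\tilde x_m-r_2|^2.$$

**Step 1: $Z_m$ is rarely small.** Apply Lemma 2 to agent 2 at time $2^m$, with the direction (2). Take the ball of radius $\sqrt{\epsilon/J_{2,2^m}}$ around $\tilde x_m$ in the reward coordinates, with altruism restricted to a small neighbourhood of $\lambda_2$. By Theorem 1, this restriction loses vanishing posterior mass, and $\bar x_{2,t}\to r_1\ne0$. Hence
$$\limsup_m\mathbb P(Z_m\le\epsilon\mid\mathcal F_{2^m})\le C\sqrt\epsilon$$
for a path-dependent $C$. Fatou's lemma and bounded convergence yield
$$\lim_{\epsilon\downarrow0}\limsup_m\mathbb P(Z_m\le\epsilon)=0. \tag{16}$$

**Step 2: Slow growth makes $Z_m$ small.** Suppose that $K_M\le2^{aM}$, with $a\le1/8$. The constants below do not depend on $a$. Call $m\in[M/4,M/2]$ *regular* if
$$|\log_2K_j-\log_2K_m|\le|j-m|/8\qquad\text{for all }0\le j\le M.$$
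Greedily cover the other indices by intervals that violate this inequality, once forwards and once backwards. Each cover has total length at most $8\log_2K_M$. So at most $16aM$ indices are irregular.

Let $X(K)=\sum_{k:\,2^k\le K}2^k\chi_k$, with $\chi_k$ from Lemma 5 for agent 1. That lemma and (1) give
$$|b_{1,s}-r_1|^2\lesssim X(J_{1,s})/J_{1,s}^2+\log s/s.$$
For regular $m$, the first inequality in (10) therefore gives
$$J_{2,2^m}\lesssim m^2+X(K_m)\sum_{j<m}\frac{2^j}{K_j^2}\lesssim\frac{2^mX(K_m)}{K_m^2}. \tag{17}$$
The term $m^2$ is absorbed because $X(K)\ge K/2$ and $2^m/K_m\ge2^{M/8}$.

The definition of $J$ gives $|\tilde x_{j+1}-\tilde x_j|^2\le2^{-j}(K_{j+1}-K_j)$. By (1) and (15), $|b_{2,s}-r_2|^2\lesssim2^{aM}M^6/s$ for $1\le s\le2^M$. Averaging gives $|\tilde x_M-r_2|^2\lesssim2^{(a-1)M}M^6$. By Cauchy–Schwarz,
$$|\tilde x_m-r_2|^2\lesssim2^{-m}\sum_{j=m}^{M-1}2^{-(j-m)/2}(K_{j+1}-K_j)+2^{(a-1)M}M^6.$$

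Multiply the sum by (17), and the last term by $J_{2,2^m}\lesssim2^{M/2}$. Regularity gives $K_m^{-2}\lesssim2^{(j-m)/4}/(K_jK_{j+1})$, so
$$Z_m\lesssim\sum_{j=m}^{M-1}2^{-(j-m)/4}X(K_j)\Big(\frac1{K_j}-\frac1{K_{j+1}}\Big)+2^{-M/4}.$$
Sum over regular $m$ and expand $X$. For each $k$, the differences $1/K_j-1/K_{j+1}$ with $K_j\ge2^k$ sum to at most $2^{-k}$. Thus, for a path-dependent $C$ and large $M$,
$$\sum_{m\text{ regular}}Z_m\le C\sum_{k\le aM}\chi_k. \tag{18}$$

**Step 3: Conclusion.** Fix $p>0$. By (16) and Markov's inequality, there are deterministic $\epsilon>0$ and $C_p$, independent of $a$, such that for large $M$ the following hold with probability at least $1-p$:

- At least half of the indices in $[M/4,M/2]$ have $Z_m>\epsilon$.
- If $K_M\le2^{aM}$, then (18) holds and its right side is at most $C_p(aM+1)$.

On this event, $K_M\le2^{aM}$ would imply
$$\epsilon\,(M/8-16aM-1)\le C_p(aM+1).$$
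This is false for small $a$ and large $M$. ∎
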